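# An arithmetic criterion for micro-shimmy in balanced single-track vehicle models with uniform contact pressure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which single-track vehicles with distributed tyre friction dynamics are stable at every forward speed. The setting is straight running, with a rigid or flexible carcass, uniform contact pressure, and no damping or regularisation. An elementary reduction leaves only *balanced* vehicles, whose understeer index equals the ratio of the relaxation lengths, with dynamic index different from one. For these, the answer depends on the arithmetic of the ratio $\rho$ between the two contact lengths. An explicit open interval $J$ is found such that the vehicle is stable at all sufficiently low speeds if the numbers $q(p-\rho q)$, with $p,q$ integers and $q\to\infty$, have no limit point in $\overline J$. If they have one in $J$, stability fails at arbitrarily low speeds. For vehicles that do not oversteer, the same interval gives a criterion for stability at all speeds, which becomes sharp as the ratio $\kappa$ of contact length to wheelbase tends to zero. Vehicles stable at every speed therefore exist. For small $\kappa$, their ratios $\rho$ in a compact non-oversteer range form a null set of Hausdorff dimension between $1-C\kappa$ and $1-c\kappa$.

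## Keywords

Single-track model; micro-shimmy; distributed tyre dynamics; spectral analysis; Diophantine approximation

## 1 Introduction

The memory of the tyre contact patch can destabilise a slowly rolling vehicle. The resulting *micro-shimmy* oscillations have been studied for towed structures [4] and for single-track models of automobiles [1–3, 6]. In the plane of speed and understeer index, they occupy narrow unstable islands.

For neutral-steer vehicles with a rigid carcass, Takács and Stépán [3] obtained a decreasing sequence of critical speeds. Romano, Aamo, Åslund and Frisk added carcass flexibility [2] and then distributed friction [1]. They computed the first three islands and suggested that a mildly understeer vehicle might be stable at every speed [1, Sect. 4.2.1]. Later work settled the regime of fast tyre dynamics by singular perturbations [5]. At low speeds, the stability condition is checked numerically for each parameter set [6]. No finite chart can test the suggestion, since there may be infinitely many islands.

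The present paper shows that the issue is decided by how well the ratio $\rho=L_2/L_1$ of the contact lengths is approximated by fractions. A tyre with uniform pressure dissipates no energy, to leading order, when its patch holds a whole number of wavelengths. Suppose that the front and rear patches hold nearly $q$ and $p$ wavelengths. The least dissipation is then of order $(p-\rho q)^2$. In a balanced vehicle, the centripetal term can supply energy of order $|p-\rho q|/q$ on the same scale. The outcome thus depends on $q(p-\rho q)$.

Under the assumptions of Sect. 2.1, the contributions are as follows. First, an explicit low-speed criterion is proved for balanced vehicles; it is necessary and sufficient except at the endpoints of an interval. Second, for sufficiently short patches, the set of ratios giving stability at all speeds is shown to be null but of dimension close to one. Third, the vehicles charted in [1] are shown to shimmy for every understeer index.

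Arithmetic effects are known in other spectral problems. The closest parallel is the work of Exner and Gawlista [7] and Exner and Turek [8], where Markov-type constants of an edge ratio govern the gaps of a rectangular quantum graph. The limit set used below was studied by Pelantová, Starosta and Znojil [9]. Diophantine conditions and rational dependence also arise for delay equations [10, 11]. No such criterion appears to have been given for a vehicle model.

Section 2 derives the characteristic equation and two stability tests. Section 3 states the main results, Sect. 4 applies them to the charts of [1], and Sect. 5 concludes. The longer proofs are collected in Appendix A.

### Notation

The state space is $\mathcal X\triangleq\mathbb R^2\times L^2((0,1);\mathbb R^2)$, and $\operatorname{Arg}$ is the principal argument. The letters $p,q$ denote integers, with $q\ge1$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For a set $J\subset\mathbb R$ and a number $\alpha$ of either sign, $\alpha J\triangleq\{\alpha t\mid t\in J\}$.

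## 2 Model and characteristic equation

Section 2.1 recalls the model, Sect. 2.2 reduces its spectrum to a quadratic polynomial, and Sect. 2.3 shows how to test stability using real wavenumbers only.

### 2.1 Model equations

Consider the models of [1, Sect. 3] with zero steering, constant pressure, $\sigma_{1,i}=\sigma_{2,i}=0$, and regularisation parameter $\varepsilon=0$:

$$
\begin{aligned}
&m(\dot v_y+v_xr)=-F_{y1}-F_{y2},\qquad I_z\dot r=-l_1F_{y1}+l_2F_{y2},\\
&\frac{\partial z_i}{\partial t}+\frac{v_x}{L_i}\frac{\partial z_i}{\partial\xi}
=-\frac{\sigma_{0,i}|v_i|}{\mu_i(v_i)}\Bigl(z_i-\psi_i\int_0^1z_i\,\mathrm d\xi\Bigr)+\frac{v_x\psi_i}{L_i}z_i(1,t)+2\phi_iv_i,\\
&z_i(0,t)=0,\qquad F_{yi}=F_{zi}\sigma_{0,i}\int_0^1z_i\,\mathrm d\xi,\qquad i\in\{1,2\}.
\end{aligned}\tag{1}
$$

Here $v_x>0$ is the forward speed, $v_y$ the lateral velocity, $r$ the yaw rate, and $z_i$ the bristle deflection. The relative velocities are $v_1=v_y+l_1r$ and $v_2=v_y-l_2r$. The friction coefficients $\mu_i$ are locally Lipschitz and bounded below by a positive constant. The carcass parameters satisfy $\phi_i\in(0,1]$ and $\psi_i=1-\phi_i$, with $\phi_i=1$ for a rigid carcass.

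The cornering stiffnesses and relaxation lengths are $C_i=L_iF_{zi}\sigma_{0,i}$ and $\lambda_i=L_i/(2\phi_i)$. Set $k_i\triangleq C_i/\lambda_i$, $l\triangleq l_1+l_2$, and

$$
a_1\triangleq\frac{l_2}{l},\quad a_2\triangleq\frac{l_1}{l},\quad
\eta\triangleq\frac{I_z}{ml_1l_2},\quad d\triangleq\eta-1,\quad
\rho\triangleq\frac{L_2}{L_1},\quad\kappa\triangleq\frac{L_1}{l},
$$

$$
b\triangleq\frac{k_1l_1-k_2l_2}{k_1l_1+k_2l_2},\qquad
\omega^2\triangleq\frac{(k_1l_1+k_2l_2)l}{2I_z},\qquad V\triangleq\frac{v_x}{\omega L_1}.
$$

Write also $\rho_1\triangleq1$ and $\rho_2\triangleq\rho$. The number $\eta$ is the *dynamic index*, and $V$ is the nondimensional speed. The parameters $a_1,\eta,\phi_1,\phi_2,\rho,\kappa,b$ can be varied independently. The understeer index is

$$
\chi\triangleq\frac{C_1l_1}{C_2l_2}=\frac{1+b}{1-b}\,\frac{\lambda_1}{\lambda_2}.
$$

The vehicle is called *balanced* if $b=0$, that is, if $\chi=\lambda_1/\lambda_2$.

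### 2.2 Characteristic equation

Linearisation at zero removes the term containing $|v_i|$. For solutions proportional to $\mathrm e^{st}$, put

$$
s=\mathrm i\theta v_x/L_1,\qquad X\triangleq-s^2/\omega^2=V^2\theta^2,\qquad\gamma\triangleq\kappa/\theta,
$$

so that $\operatorname{Re}s\ge0$ corresponds to $\operatorname{Im}\theta\le0$. In this half-plane, define

$$
P_i\triangleq\int_0^1\mathrm e^{-\mathrm i\rho_i\theta\xi}\,\mathrm d\xi,\qquad
Q_i\triangleq\frac{\phi_iP_i}{1-\psi_iP_i},
$$

and $G_1\triangleq(1+b)(1-Q_1)$, $G_2\triangleq(1-b)(1-Q_2)$.

The right-hand side $u_i$ of the linearised transport equation does not depend on $\xi$. Hence $z_i=u_i(1-\mathrm e^{-\mathrm i\rho_i\theta\xi})/s$ and $u_i=\psi_iP_iu_i+2\phi_iv_i$. This gives $F_{yi}=k_i(1-Q_i)v_i/s$, with a removable singularity at $s=0$.

Let $Y\triangleq v_y$ and $R\triangleq lr$, so that $v_1=Y+a_2R$ and $v_2=Y-a_1R$. After multiplication by $s$, the two rigid-body equations become

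$$
X(Y-\mathrm i\gamma R)=\eta(a_1G_1v_1+a_2G_2v_2),\qquad XR=G_1v_1-G_2v_2.\tag{2}
$$

Up to sign, their determinant is

$$
f(X,\theta)\triangleq X^2-(c_1G_1+c_2G_2)X+\eta G_1G_2,\tag{3}
$$

where $c_1\triangleq1+a_1d+\mathrm i\gamma$ and $c_2\triangleq1+a_2d-\mathrm i\gamma$. Eigenvalues with $\operatorname{Re}s\ge0$ thus correspond to zeros of the holomorphic function $D(\theta)\triangleq\theta^{-2}f(V^2\theta^2,\theta)$. Since $1-Q_i=\mathrm i\rho_i\theta/(2\phi_i)+O(\theta^2)$,

$$
D(0)=\kappa V^2\Bigl(\frac{1+b}{2\phi_1}-\frac{(1-b)\rho}{2\phi_2}\Bigr)-\frac{\eta(1-b^2)\rho}{4\phi_1\phi_2}.\tag{4}
$$

This is negative for all $V$ if $\chi\le1$. If $\chi>1$, it vanishes at the classical critical speed.

At a given speed, the vehicle is called *stable* if it has no eigenvalue with $\operatorname{Re}s\ge0$. It *shimmies* if it has a nonreal eigenvalue with $\operatorname{Re}s>0$.

**Proposition 2.1 (Passage to the semilinear model).** *If the vehicle is stable, the zero solution of (1) is locally exponentially stable in $\mathcal X$. If the vehicle shimmies, that solution is Lyapunov unstable.*

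*Proof.* The linear part generates a $C_0$-semigroup, which is exponentially stable in the first case [1, Theorem 4.1 and Sect. 4.2.1]. The nonlinear part is locally Lipschitz and $O(\|\cdot\|_{\mathcal X}^2)$ at zero. Variation of constants and Grönwall's inequality give the first claim. The second follows from [12]: a generator with spectrum in the open right half-plane, perturbed by a continuous term of order $\|\cdot\|^{1+\alpha}$ with $\alpha>0$, has an unstable zero solution. ∎

### 2.3 Two stability tests

For $\operatorname{Im}\theta\le0$ and $\theta\neq0$,

$$
|Q_i|\le|P_i|<1,\qquad|P_i|\le\frac{2}{\rho_i|\theta|},\qquad
\operatorname{Im}Q_i=\frac{\phi_i\operatorname{Im}P_i}{|1-\psi_iP_i|^2}.\tag{5}
$$

In particular, $\operatorname{Re}G_i>0$. If also $\operatorname{Re}\theta\ge0$, then $\operatorname{Im}G_i\ge0$, because $-\operatorname{Im}P_i$ is the integral of a sine against a positive nonincreasing weight. For real $\theta>0$, one has $\operatorname{Im}P_i=-\rho_i\theta|P_i|^2/2$, so $Q_i$ is real only when it vanishes.

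Multiplying the equations (2) by $\overline Y/\eta$ and $a_1a_2\overline R$ and adding yields

$$
X\Bigl(\frac{|Y|^2}{\eta}+a_1a_2|R|^2-\frac{\mathrm i\gamma}{\eta}R\overline Y\Bigr)=a_1G_1|v_1|^2+a_2G_2|v_2|^2.\tag{6}
$$

Let $f_\infty$ be the polynomial (3) with $Q_1=Q_2=\gamma=0$. Its roots are positive by (6).

**Lemma 2.1 (Instability test).** *Let $\theta>0$ satisfy $\kappa/\theta<2\sqrt{\eta a_1a_2}$. If $f(\cdot,\theta)$ has a root with negative imaginary part, then the vehicle shimmies at some speed $V$. Moreover, $V\asymp1/\theta$ as $\theta\to\infty$, uniformly for parameters in compact sets.*

*Proof.* Follow the root continuously along $\zeta=\theta-\mathrm it$, $t\ge0$, and call it $X(t)$. The bound on $\kappa/\theta$ gives the bracket in (6) a positive real part. The right-hand side also has positive real part, so $X(t)\notin(-\infty,0]$. As $t\to\infty$, $X(t)$ tends to a root of $f_\infty$.

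The continuous function $\operatorname{Arg}X(t)+2\arctan(t/\theta)$ is therefore negative at zero and tends to $\pi$. It vanishes at some $t>0$. There $V^2\triangleq X(t)/\zeta^2$ is positive, and $D(\zeta)=0$ at the speed $V$.

If $\theta\to\infty$, then $X(t)$ is uniformly close to a root of $f_\infty$. Hence $t=o(\theta)$ and $V\asymp1/\theta$. ∎

For $\nu\in[0,1]$, let $f_\nu$ and $D_\nu$ be obtained by replacing $\kappa$ with $\nu\kappa$.

**Lemma 2.2 (Stability test).** *If, at a given speed, $D_\nu(\theta)\ne0$ for all $\theta\ge0$ and $\nu\in[0,1]$, then the vehicle is stable at that speed.*

*Proof.* One has $D_\nu(-\overline\theta)=\overline{D_\nu(\theta)}$. Also, $D_\nu(\theta)\sim V^4\theta^2$ at infinity in the lower half-plane, uniformly in $\nu$. By the argument principle, the number of zeros there does not depend on $\nu$.

Suppose that $D_0(\theta)=0$ with $\operatorname{Im}\theta<0\le\operatorname{Re}\theta$. Then $X=V^2\theta^2$ is negative or has negative imaginary part. However, (6) with $\gamma=0$ gives $\operatorname{Re}X>0$ and $\operatorname{Im}X\ge0$. The number of zeros is thus zero. ∎

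## 3 Arithmetic stability criteria

Section 3.1 isolates the relevant vehicles. Sections 3.2 and 3.3 treat low speeds and all speeds, respectively.

### 3.1 Preliminary reduction

If $b=0$ and $\rho=p/q$, then $f=(X-1)(X-\eta)$ at $\theta=2\pi nq$, $n\ge1$. Consequently, there are imaginary eigenvalues at the speeds

$$
V=\frac1{2\pi nq}\qquad\text{and}\qquad V=\frac{\sqrt\eta}{2\pi nq}.\tag{7}
$$

These are critical speeds of the kind found in [3]. Two further cases are removed by a simple perturbation argument.

**Proposition 3.1.** *If $b\ne0$, the vehicle shimmies at arbitrarily low speeds. If $b=0$ and $\eta=1$, it fails to be stable at arbitrarily low speeds.*

*Proof.* See Appendix A.4. ∎

It remains to study vehicles with $b=0$ and $\eta\neq1$, for which the first-order terms cancel.

### 3.2 Stability at low speeds

Define

$$
\mathcal T(\rho)\triangleq\{q(p-\rho q)\mid p\in\mathbb Z,\ q\ge1\},
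$$

and let $\mathcal S(\rho)$ be the set of finite limits of sequences $q_n(p_n-\rho q_n)$ with $q_n\to\infty$. With this convention, $\mathcal S(\rho)=\{0\}$ for rational $\rho$.

The following facts are classical [9, 13]. The set $\mathcal S(\rho)$ is closed, and the *Markov constant* $\mathfrak m(\rho)\triangleq\min_{t\in\mathcal S(\rho)}|t|$ is at most $1/\sqrt5$. Equality holds for the dense set of numbers whose continued fraction ends in ones. The *badly approximable* numbers, defined by $\mathfrak m(\rho)>0$, form a Lebesgue null set.

The mechanical data enter through

$$
N_j^+\triangleq\phi_1^j\frac{L_2}{l_2}+\phi_2^j\frac{L_1}{l_1},\qquad
N_j^-\triangleq\phi_1^j\frac{L_2}{l_1}+\phi_2^j\frac{L_1}{l_2},\qquad j\in\{-1,0,1\},
$$

and the intervals

$$
J_\pm\triangleq\pm\frac1{4\pi^2(\eta-1)}\Bigl(N_0^\pm-\sqrt{N_1^\pm N_{-1}^\pm},\ N_0^\pm+\sqrt{N_1^\pm N_{-1}^\pm}\Bigr),\qquad J\triangleq J_+\cup J_-\cup\{0\}.\tag{8}
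$$

The signs $+$ and $-$ refer to the lateral and yaw modes. By the Cauchy–Schwarz inequality, both $J_\pm$ contain zero if $\phi_1\ne\phi_2$. If $\phi_1=\phi_2$, they abut zero from opposite sides. In either case, $J$ is an open interval containing zero.

**Theorem 3.1 (Low-speed criterion).** *Fix $a_1$, $\eta\ne1$, $\phi_1$, $\phi_2$, $\rho$ and $\kappa$.*

1. *If $\mathcal S(\rho)\cap J\neq\emptyset$, the balanced vehicle fails to be stable at arbitrarily low speeds. If, in addition, $\rho$ is irrational or $\phi_1\neq\phi_2$, it shimmies at arbitrarily low speeds.*
2. *If $\mathcal S(\rho)\cap\overline J=\emptyset$, there exist $c,V_0>0$ such that the vehicle is stable whenever $0<V\le V_0$ and $|b|\le cV^2$.*
3. *The exponent two is optimal. For every $\rho$ and either sign of $b$, the vehicle shimmies along a sequence $(V_n,b_n)$ with $V_n\to0$ and $|b_n|\asymp V_n^2$.*

*Proof.* See Appendix A.2. ∎

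Since $J$ scales as $1/(\eta-1)$, at most two values of $\eta$ are left undecided when the other parameters are fixed. The next statement is immediate.

**Corollary 3.1.** *A vehicle that is stable at all sufficiently low speeds is balanced, has $\eta\neq1$, and has a badly approximable ratio $\rho$. It cannot satisfy $[-1/\sqrt5,1/\sqrt5]\subset J$.*

**Remark 3.1.** For a balanced vehicle with rigid carcass and $l_1=l_2$, the interval $J$ is symmetric. The vehicle is then stable at all sufficiently low speeds if

$$
|\eta-1|\,\mathfrak m(\rho)>\frac{L_1+L_2}{\pi^2l},
$$

and it is not if the opposite strict inequality holds.

### 3.3 Stability at all speeds

By (4), stability at every speed requires $\chi\le1$. For balanced vehicles, this means $\rho\ge\phi_2/\phi_1$. When the patches are short, the preceding criterion extends to all speeds, with $\mathcal T(\rho)$ in place of $\mathcal S(\rho)$.

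**Theorem 3.2 (All-speed criterion).** *Fix $a_1$, $\eta\neq1$, $\phi_1$, $\phi_2$, a compact interval $\mathcal K\subset[\phi_2/\phi_1,\infty)$ of positive length, and $\tau\in(0,1)$. There exists $\kappa_0>0$ such that the following holds for every balanced vehicle with $\kappa\le\kappa_0$ and $\rho\in\mathcal K$.*

1. *If $\mathcal T(\rho)\cap(1+\tau)J=\emptyset$, the vehicle is stable at every speed $v_x>0$.*
2. *If $\mathcal T(\rho)\cap(1-\tau)J\ne\emptyset$, it fails to be stable at some speed. If, in addition, $\rho$ is irrational or $\phi_1\ne\phi_2$, it shimmies at some speed.*

*Proof.* See Appendix A.3. ∎

**Corollary 3.2 (Size of the stable set).** *In the setting of Theorem 3.2, let $\mathcal R_\kappa$ be the set of $\rho\in\mathcal K$ for which the balanced vehicle is stable at every speed. There exist $c,C>0$ such that, for all sufficiently small $\kappa$,*

$$
1-C\kappa\le\dim_{\mathrm H}\mathcal R_\kappa\le1-c\kappa.
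$$

*In particular, $\mathcal R_\kappa$ is uncountable and has Lebesgue measure zero.*

*Proof.* Let $E_M$ be the set of irrationals in $(0,1)$ whose partial quotients are at most $M$. Hensley [14] proved that $\dim_{\mathrm H}E_M=1-6/(\pi^2M)+o(1/M)$.

For a convergent $p/q$ followed by the partial quotient $A$, the number $|q(p-\rho q)|$ lies between $1/(A+2)$ and $1/A$. For fractions that are not convergents, it is at least $1/2$ [13].

Take $\tau=1/2$. By (8), uniformly on $\mathcal K$,

$$
(-c'\kappa,c'\kappa)\subset\tfrac12J\subset\tfrac32J\subset(-C'\kappa,C'\kappa).
$$

Every $\rho\in\mathcal R_\kappa$ is therefore irrational, with partial quotients at most $1/(c'\kappa)$. This gives the upper bound.

Conversely, $\mathcal R_\kappa$ contains every irrational in $\mathcal K$ with partial quotients at most $M\triangleq\lfloor1/(C'\kappa)\rfloor-2$. Fix a continued-fraction cylinder inside $\mathcal K$. For small $\kappa$, the numbers of this kind in the cylinder form a bi-Lipschitz image of $E_M$. This gives the lower bound. ∎

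## 4 Application to the published stability charts

The charts in [1, Fig. 5] use $m=1300$ kg, $I_z=2000$ kg m², $l_1=1$ m, $l_2=1.6$ m, $L_1=0.11$ m and $L_2=0.09$ m. The last value is taken from [1, Table 2], since the caption's $0.9$ m would give $\phi_2>1$ in the first chart.

Both charts have $\lambda_1/\lambda_2=13/15$, so the balanced vehicle is mildly understeer, with $\chi\approx0.867$. Both also have $\eta=25/26$ and $\phi_1/\phi_2=55/39$, for which (8) gives

$$
J\approx(-0.220,\,0.211).
$$

Here $\rho=9/11$, so $\mathcal S(\rho)=\{0\}$. By Proposition 3.1 and Theorem 3.1, these vehicles shimmy at arbitrarily low speeds for every value of $\chi$.

Now keep $\phi_1,\phi_2$ and $b=0$ fixed, and lengthen the rear patch by about $0.4$ mm, so that

$$
\rho=[0;1,4,1,1,1,\dots]=\frac{29+\sqrt5}{38}.
$$

Then $\mathfrak m(\rho)=1/\sqrt5\approx0.447$, and the conclusion is reversed. A small increase in yaw inertia reverses it again, as Table 1 shows.

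**Table 1.** Low-speed behaviour of three balanced vehicles.

| $\rho$ | $I_z$ (kg m²) | $J$ (rounded) | Conclusion |
|---|---|---|---|
| $9/11$ | 2000 | $(-0.22,0.21)$ | Shimmy at arbitrarily low speeds |
| $(29+\sqrt5)/38$ | 2000 | $(-0.22,0.21)$ | Stable at all sufficiently low speeds |
| $(29+\sqrt5)/38$ | 2050 | $(-0.59,0.56)$ | Shimmy at arbitrarily low speeds |

The constants $V_0$ and $\kappa_0$ come from compactness arguments and are not explicit. The second vehicle is therefore not claimed to be stable at every speed.

## 5 Conclusions

For uniform pressure and undamped, unregularised friction, stability at all speeds is possible but exceptional. It requires the understeer index $\lambda_1/\lambda_2$, a dynamic index different from one, and a badly approximable ratio of contact lengths. The interval (8) gives the low-speed threshold up to its endpoints, and the all-speed threshold asymptotically for short patches.

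These results concern an idealised model. Damping, regularisation, or a decreasing pressure profile may be expected to suppress resonances with large denominators. Finding which fractions survive, and making $\kappa_0$ explicit, are left for future work.

## Appendix A. Technical results and proofs

### A.1 Resonances of the two contact patches

Throughout Appendices A.1–A.3, $\eta\neq1$. Constants may depend on $a_1,\eta,\phi_1,\phi_2$, on a compact subinterval of $(0,\infty)$ containing $\rho$, and on a number $\theta_0>0$.

For real $\theta\ge\theta_0$, let $n_i$ be an integer nearest to $\rho_i\theta/(2\pi)$. Define the detunings

$$
x_i\triangleq\theta-2\pi n_i/\rho_i,\qquad|\rho_ix_i|\le\pi.
$$

With $(a_1^+,a_2^+)\triangleq(a_1,a_2)$ and $(a_1^-,a_2^-)\triangleq(a_2,a_1)$, set

$$
\mathcal Q_\pm(x)\triangleq\frac12\sum_{i=1}^2a_i^\pm\phi_i\rho_ix_i^2,\qquad
\mathcal L(x)\triangleq\frac{\phi_1x_1-\phi_2x_2}{d}.
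$$

The next lemma allows any $\kappa\ge0$, so it also applies to $f_\nu$.

**Lemma A.1 (Expansion and localisation).** *There exist $r_0,r_1>0$ such that the following holds for $\theta\ge\theta_0$.*

1. *If $|Q_1|+|Q_2|+|b|+\gamma\le r_0$, the roots $X_+$ near $\eta$ and $X_-$ near $1$ satisfy*

$$
\theta\operatorname{Arg}X_\pm=\mathcal Q_\pm(x)\mp\gamma\mathcal L(x)\pm\frac{2\kappa b}{d}
+O\Bigl((|x|+\gamma+|b|)(|x|^2+\kappa|b|)\Bigr).\tag{9}
$$

2. *If $\gamma+|b|\le r_1$ and $f(\cdot,\theta)$ has a positive root, then the hypothesis of part 1 holds, and $|x|\le C(\gamma+\sqrt{\kappa|b|})$.*

*Proof.* Put $U_i\triangleq1-G_i$ and $g\triangleq\mathrm i\gamma$, and regard these temporarily as independent complex variables. Then

$$
f=(X-1)(X-\eta)+(c_1X-\eta)U_1+(c_2X-\eta)U_2+\eta U_1U_2.
$$

At $U=0$, the roots $X_+^0=\eta$ and $X_-^0=1$ are simple and independent of $g$. Implicit differentiation gives

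$$
\log(X_\pm/X_\pm^0)=-a_1^\pm U_1-a_2^\pm U_2\mp\frac gd(U_1-U_2)+H_\pm(U,g).
$$

Here $H_\pm$ is holomorphic near zero, is real for real arguments, and vanishes to second order in $U$. Thus $\nabla_UH_\pm=O(|U|)$ and $\partial_gH_\pm=O(|U|^2)$. Comparing $H_\pm(U,\mathrm i\gamma)$ with the real number $H_\pm(\operatorname{Re}U,0)$ yields

$$
\operatorname{Arg}X_\pm=-\sum_ia_i^\pm\operatorname{Im}U_i\mp\frac\gamma d\operatorname{Re}(U_1-U_2)+O\bigl(|U||\operatorname{Im}U|+\gamma|U|^2\bigr).\tag{10}
$$

Next, $P_i=\bigl(\sin\rho_ix_i-\mathrm i(1-\cos\rho_ix_i)\bigr)/(\rho_i\theta)$ and $\phi_i\le|1-\psi_iP_i|\le2$. It follows that

$$
\operatorname{Re}Q_i=\frac{\phi_ix_i+O(x_i^2)}\theta,\qquad
-\operatorname{Im}Q_i=\frac{\phi_i\rho_ix_i^2+O(|x_i|^3)}{2\theta},\qquad
-\operatorname{Im}Q_i\ge\frac{cx_i^2}{\theta}.\tag{11}
$$

Insert $U_1=(1+b)Q_1-b$ and $U_2=(1-b)Q_2+b$ into (10), and use (11) and $\gamma\theta=\kappa$. This proves (9).

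For part 2, suppose that there is a sequence with $\gamma+|b|\to0$, positive roots $X$, and $|Q_1|+|Q_2|\ge r_0/2$. Then $\theta$ is bounded by (5), and $X$ is bounded by (3). Normalising $(Y,R)$ and passing to a subsequence gives a nonzero solution of (2) with $\gamma=b=0$, $X$ real, and $(Q_1,Q_2)\ne0$.

The imaginary part of (6) forces $Q_1v_1=Q_2v_2=0$. Thus (2) reduces to $(X-\eta)Y=(X-1)R=0$, and exactly one of $Y,R$ vanishes. Both $v_1$ and $v_2$ are then nonzero, so $Q_1=Q_2=0$. This contradiction shows that part 1 applies when $r_1$ is small.

Finally, $\operatorname{Arg}X_\pm=0$ for one of the signs, and both $\operatorname{Im}U_i$ are nonpositive. If $r_0$ was chosen small, (10) gives $|\operatorname{Im}U|\le C\gamma|U|$. By (11), $|x|^2\le C(\gamma|x|+\kappa|b|)$, which proves the bound. ∎

The interval (8) is a projection of the region where the leading terms of (9) are negative. Put

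$$
\mathcal E_\pm\triangleq\{y\in\mathbb R^2\mid\mathcal Q_\pm(y)<\pm\mathcal L(y)\},\qquad
\Pi(y)\triangleq\frac{\rho(y_1-y_2)}{4\pi^2}.
$$

**Lemma A.2 (Resonance ellipses).** *One has $\kappa\Pi(\mathcal E_\pm)=J_\pm$. If $(n_1,n_2)=(q,p)$ and $y=2\pi qx/\kappa$, then $\kappa\Pi(y)=q(p-\rho q)$.*

*Proof.* Fix a sign and let $M_j\triangleq\sum_i\phi_i^j/(a_i^\pm\rho_i)$, so that $\kappa\rho M_j=N_j^\pm$. Completing the square gives

$$
\mathcal Q_\pm(y)\mp\mathcal L(y)=\mathcal Q_\pm(y-y^\pm)-\frac{M_1}{2d^2},\qquad
y^\pm\triangleq\pm\frac1d\Bigl(\frac1{a_1^\pm},-\frac1{a_2^\pm\rho}\Bigr).
$$

The minimum of $\mathcal Q_\pm(h)$ subject to $h_1-h_2=u$ is $u^2/(2M_{-1})$. On $\mathcal E_\pm$, the difference $y_1-y_2$ therefore fills the open interval with centre $\pm M_0/d$ and radius $\sqrt{M_1M_{-1}}/|d|$. This is the first claim. The second follows from $x_1-x_2=2\pi(p-\rho q)/\rho$. ∎

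Write $\widehat J(\rho)\triangleq J/\kappa$. This interval does not depend on $\kappa$, and its endpoints are continuous in $\rho$. The next two propositions cover both low speeds and short patches.

**Proposition A.1 (Positive roots require a resonance).** *Let $\rho^{(n)}\to\rho$, $\nu_n\in[0,1]$ and $\theta_n\ge\theta_0$. Let $\kappa_n>0$ be bounded, with*

$$
\kappa_n/\theta_n\to0,\qquad b_n\theta_n^2/\kappa_n\to0.
$$

*Suppose that each $f_{\nu_n}(\cdot,\theta_n)$ has a positive root. Then, along a subsequence, there are integers $p_n$ and $q_n\ge1$ such that $\theta_n-2\pi q_n\to0$ and $q_n(p_n-\rho^{(n)}q_n)/\kappa_n$ converges to a point in the closure of $\widehat J(\rho)$.*

*Proof.* The assumptions imply $b_n\to0$. Lemma A.1, with $\nu_n\kappa_n$ in place of $\kappa$, gives $|x^{(n)}|=O(\kappa_n/\theta_n)\to0$. The nearest integers $(q_n,p_n)$ thus satisfy $\theta_n-2\pi q_n\to0$, and $q_n\ge1$ for large $n$.

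Set $\gamma_n\triangleq\kappa_n/(2\pi q_n)$. The vectors $y^{(n)}\triangleq x^{(n)}/\gamma_n$ are bounded, and $\kappa_nb_n=o(\gamma_n^2)$. Along a subsequence, $y^{(n)}\to y$, $\nu_n\to\nu$, and the positive root belongs to a fixed branch $X_\pm$. Dividing (9) by $\gamma_n^2$ gives, in the limit,

$$
\mathcal Q_\pm(y)=\pm\nu\mathcal L(y).
$$

If $\nu=0$, then $y=0$. Otherwise $\pm\mathcal L(y)\ge0$, and hence $\mathcal Q_\pm(y)\le\pm\mathcal L(y)$. In both cases $y\in\overline{\mathcal E_\pm}$, and Lemma A.2 concludes the proof. ∎

**Proposition A.2 (Resonances destabilise).** *Let $b=0$, $\rho^{(n)}\to\rho$, $\kappa_n/q_n\to0$, and*

$$
t_n\triangleq q_n(p_n-\rho^{(n)}q_n)/\kappa_n\to t\in\widehat J(\rho).
$$

*Assume that $\phi_1\neq\phi_2$, or that every $t_n$ is nonzero. Then, for large $n$, there is $\theta_n=2\pi q_n+o(1)$ at which $f$ has a root with negative imaginary part.*

*Proof.* Put $\gamma_n\triangleq\kappa_n/(2\pi q_n)$ and $u_n\triangleq4\pi^2t_n/\rho^{(n)}$. Given bounded vectors $y^{(n)}$ with $y^{(n)}_1-y^{(n)}_2=u_n$, let $\theta_n\triangleq2\pi q_n+\gamma_ny_1^{(n)}$. For large $n$, the detuning is $\gamma_ny^{(n)}$, and (9) gives

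$$
\gamma_n^{-2}\theta_n\operatorname{Arg}X_\pm=(1+o(1))\mathcal Q_\pm(y^{(n)})\mp(1+o(1))\mathcal L(y^{(n)}).\tag{12}
$$

If $t=\Pi(y)$ for some $y\in\mathcal E_\pm$, choose $y^{(n)}\to y$. Then (12) has a negative limit.

Otherwise, $t=0$ and $\phi_1=\phi_2$, so $0\ne u_n\to0$. Choose $y^{(n)}=(u_n,0)$ and the sign for which $\pm u_n/d>0$. Then (12) equals $-(1+o(1))\phi_1|u_n/d|+O(u_n^2)$, which is negative for large $n$. ∎

### A.2 Proof of Theorem 3.1

*Part 1.* If $\rho$ is rational and $\phi_1=\phi_2$, use (7). Otherwise, take a sequence realising a point of $\mathcal S(\rho)\cap J$. Proposition A.2 applies with $\kappa$ and $\rho$ fixed. Lemma 2.1 then gives shimmy at speeds $V_n\asymp1/q_n\to0$.

*Part 2.* If the claim is false, there are $V_n\to0$ and $b_n=o(V_n^2)$ at which the vehicle is not stable. By Lemma 2.2, $D_{\nu_n}(\theta_n)=0$ for some $\nu_n\in[0,1]$ and $\theta_n\ge0$.

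On bounded real intervals, $D_{\nu_n}$ converges uniformly to $\eta(1-Q_1)(1-Q_2)/\theta^2$. This function has no real zeros, by (4) and (5). Hence $\theta_n\to\infty$.

The positive roots $V_n^2\theta_n^2$ therefore approach $\{1,\eta\}$, so that $b_n\theta_n^2\to0$. Proposition A.1 now produces a point of $\mathcal S(\rho)\cap\overline J$, a contradiction.

*Part 3.* By Dirichlet's theorem, there are pairs with $q\to\infty$ and $|p-\rho q|\le1/q$. Take $\theta=2\pi q$, so that $|x|=O(1/q)$. Let $b$ have the prescribed sign, with $|b|=M/q^2$. On the branch for which $\pm b/d<0$, (9) gives

$$
q^2\theta\operatorname{Arg}X_\pm\le C-2\kappa M/|d|+o(1),
$$

where $C$ does not depend on $M$. For a fixed large $M$, this is eventually negative. Lemma 2.1 gives shimmy at speeds $V\asymp1/q$, and hence $|b|\asymp V^2$. ∎

### A.3 Proof of Theorem 3.2

Small wavenumbers are excluded first. Let $b=0$, $\rho\in\mathcal K$, $\nu\in[0,1]$ and $0<\theta\le1$. Suppose that $f_\nu(X,\theta)=0$ with $X>0$. Since $G_i=O(\theta)$, the coefficients in (3) give $X=O(\theta+\kappa)$. Dividing (3) by $XG_1G_2$ and taking imaginary parts yields

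$$
\theta X\operatorname{Im}\frac1{G_1G_2}=\theta\operatorname{Im}\Bigl(\frac{c_1}{G_2}+\frac{c_2}{G_1}\Bigr).
$$

Now $1/G_i=-2\mathrm i\phi_i/(\rho_i\theta)+O(1)$, so the left-hand side is $O(\theta+\kappa)$. Since $\operatorname{Re}c_i=1+a_id>0$, the right-hand side is at most $-c+O(\theta+\kappa)$.

There is thus $\theta_0>0$ such that, for small $\kappa$, no positive root occurs when $0<\theta\le\theta_0$. Moreover, $D_\nu(0)<0$ at every speed, by (4) and $\rho\ge\phi_2/\phi_1$.

*Part 1.* Suppose that there are counterexamples with $\kappa_n\to0$ and, after extraction, $\rho^{(n)}\to\rho\in\mathcal K$. By Lemma 2.2 and the preceding argument, $f_{\nu_n}(\cdot,\theta_n)$ has a positive root for some $\nu_n\in[0,1]$ and $\theta_n\ge\theta_0$.

Proposition A.1 gives numbers $t_n\in\mathcal T(\rho^{(n)})/\kappa_n$ converging to a point in the closure of $\widehat J(\rho)$. That closure lies in the open interval $(1+\tau)\widehat J(\rho)$. By continuity of the endpoints, $t_n\in(1+\tau)\widehat J(\rho^{(n)})$ for large $n$. This contradicts the hypothesis.

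*Part 2.* Rational ratios with $\phi_1=\phi_2$ are covered by (7). For the remaining vehicles, suppose again that there are counterexamples with $\kappa_n\to0$ and $\rho^{(n)}\to\rho$. Choose $(p_n,q_n)$ with $t_n\in(1-\tau)\widehat J(\rho^{(n)})$. Along a subsequence, $t_n$ converges to a point of $\widehat J(\rho)$. Proposition A.2 and Lemma 2.1 show that these vehicles shimmy for large $n$, a contradiction. ∎

### A.4 Proof of Proposition 3.1

Take $\theta=2\pi q\to\infty$ with $|p-\rho q|\le1/q$. Then $Q_1=0$, $Q_2=O(q^{-2})$ and $\gamma\asymp1/q$.

Suppose that $b\ne0$, and put $e\triangleq b(a_1-a_2)$. The discriminant of $f_\infty$ is

$$
\bigl(\eta(1+e)-(1-e)\bigr)^2+16\eta a_1a_2b^2>0.
$$

Its positive roots $X_j$ are therefore simple, and the roots of $f$ are

$$
X_j+\frac{2\mathrm ib\gamma X_j}{f_\infty'(X_j)}+O(q^{-2}).
$$

The two values $f_\infty'(X_j)$ have opposite signs. One root thus has negative imaginary part for large $q$, and Lemma 2.1 applies.

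Suppose that $b=0$ and $\eta=1$. Rational $\rho$ is covered by (7). For irrational $\rho$, one has $0\neq Q_2=o(\gamma)$ and $\operatorname{Im}Q_2=o(|Q_2|)$. Equation (3) reads

$$
(X-1)^2+(1-\mathrm i\gamma)Q_2(X-1)-\mathrm i\gamma Q_2=0,
$$

so $X-1=\pm\sqrt{\mathrm i\gamma Q_2}\,(1+o(1))$. One of these roots has negative imaginary part, and Lemma 2.1 applies again. ∎
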